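\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\gammamin}{\underline{\gamma}}
\newcommand{\alphamax}{\overline{\alpha}}
\newcommand{\lambdamin}{\lambda_{\min}}
\newcommand{\lambdamax}{\lambda_{\max}}

\title{\LARGE \bf
Greedy sensor placement for the mean square error:
A short proof of the submodularity ratio and curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits the greedy selection of sensors for reducing the mean square
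error (MSE) of estimation in a linear system.
Kohara, Okano, Hirata, and Nakamura obtained a performance guarantee for this
method by bounding the submodularity ratio and the curvature of the objective
function in terms of two eigenvalues.
Their proof imports the first bound from the theory of approximate submodularity
and derives the second from an eigenvalue expansion.
We give a short, self-contained proof of the whole theorem with the same constants.
A single matrix identity places every increment of the objective function between
two multiples of a quantity that is additive in the added sensors.
Each of the two bounds then follows from one chain of inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}
When only a few outputs of a large system can be measured, the quality of the
state estimate depends on which ones are chosen.
The best choice is hard to compute, and so sensors are often added greedily.
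The classical guarantee for this method \cite{Nemhauser1978} requires a
submodular objective function, which the reduction of the mean square error (MSE)
is not in general.
A guarantee is nevertheless available \cite{Bian2017} if one can bound two
quantities, the submodularity ratio \cite{Das2011} and the curvature
\cite{Conforti1984,Bian2017}.

Bounds of this kind are given in \cite{Bian2017,Harshaw2019,Hashemi2018} for
sensors that contribute information matrices of rank one.
A sensor that is read over a time period contributes a matrix of higher rank.
For arbitrary ranks, Chamon \textit{et al.}\ \cite{Chamon2017,Chamon2021} have
established approximate submodularity, and Summers and Kamgarpour
\cite{Summers2019} have bounded both quantities in the related problem of
actuator placement.
Building on these works, Kohara \textit{et al.}\ \cite[Theorem~1]{Kohara2020}
have shown that the submodularity ratio is at least $m/M$ and the curvature is at
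most $1-(m/M)^2$.
Here, $m$ is the smallest eigenvalue of the information matrix with no sensors,
and $M$ is the largest one with all sensors.

Our contribution is a simpler proof of this theorem.
We borrow from Chamon \textit{et al.}\ the idea of comparing an increment with
the trace of the added information times an error covariance.
They use the covariance \emph{after} a sensor is added.
We use the covariance \emph{before} a set of sensors is added.
This makes the trace additive over the set, so that the submodularity ratio can
be read off without passing through approximate submodularity.
The comparison comes straight from the resolvent identity, and it bounds the
curvature as well.

Sections~\ref{sec:problem} and~\ref{sec:setfunction} recall the problem and the
definitions.
Section~\ref{sec:main} contains the theorem and its proof, which is compared with
the earlier arguments in Section~\ref{sec:comparison}.
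Section~\ref{sec:conclusion} concludes the paper.

\paragraph*{Notation}
All matrices are real.
We write $I$ or $I_n$ for the identity, $[X]_{i,j}$ for an entry of $X$, and
$\otimes$ for the Kronecker product.
For symmetric matrices, $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive
semidefinite (definite), and $\lambdamin(X)$ and $\lambdamax(X)$ are the extreme
eigenvalues of $X$.

\section{Sensor placement problem}\label{sec:problem}
We work in the setting of \cite{Kohara2020}. The system is
\begin{equation*}
 x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
with $x_k\in\mathbb{R}^n$ and $y_k\in\mathbb{R}^p$.
The vectors $x_0,w_0,w_1,\dots$ and $v_0,v_1,\dots$ are Gaussian and mutually
independent.
The initial state has covariance $X_0\succ0$, while $w_k$ and $v_k$ have mean
zero and covariances $W\succ0$ and
$V=\diag(\sigma_{v,1}^2,\dots,\sigma_{v,p}^2)\succ0$.
Sensor $i\in\cI:=\{1,\dots,p\}$ records the $i$th entry of $y_k$ for
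$k=0,\dots,\ell-1$.
The task is to choose a set $\cS\subseteq\cI$ of at most $s$ sensors
($s\leq p$) whose records give the smallest estimation error.

\subsection{Matrix form of the objective function}
The vector $\bar z:=[x_0^\top\;w_0^\top\;\cdots\;w_{\ell-2}^\top]^\top$ determines
the trajectory through $[x_0^\top\;\cdots\;x_{\ell-1}^\top]^\top=\Phi\bar z$,
where $\Phi$ is block lower triangular with $(k,j)$ block $A^{k-j}$ for $k\geq j$.
Let $c_i^\top$ be the $i$th row of $C$, and let
$G_i:=(I_\ell\otimes c_i^\top)\Phi$.
The record of sensor $i$ is $G_i\bar z$ plus independent noise of covariance
$\sigma_{v,i}^2I_\ell$. Put
\begin{equation*}
 L:=\diag(X_0,W,\dots,W)^{-1},\qquad U_i:=\sigma_{v,i}^{-2}G_i^\top G_i,
\end{equation*}
so that $L\succ0$ and $U_i\succeq0$.
Multiplying the Gaussian prior density by the likelihoods of the selected
records shows that the conditional covariance of $\bar z$ is
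\begin{equation}
 P_{\cS}:=(L+U_{\cS})^{-1},\qquad U_{\cS}:=\sum_{i\in\cS}U_i.
 \label{P}
\end{equation}
The MSE analyzed in \cite[Eq.~(5)]{Kohara2020} is
\begin{equation}
 J(\cS):=\tr[P_{\cS}].\label{J}
\end{equation}
The MSE of the trajectory $\Phi\bar z$ has the same form after a change of
coordinates; see Section~\ref{sec:coordinates}.

\section{Greedy algorithm for non-submodular functions}\label{sec:setfunction}
For a function $f:2^{\cI}\to\mathbb{R}$, denote its increments by
\begin{equation*}
 \rho_\Omega(\cS):=f(\cS\cup\Omega)-f(\cS),\qquad \rho_j:=\rho_{\{j\}}.
\end{equation*}
The function is \emph{nondecreasing} if all increments are nonnegative.
To maximize $f(\cS)$ under $|\cS|\leq s$, the greedy algorithm starts from
$\cS=\emptyset$ and, $s$ times, adds an element $j\notin\cS$ with the largest
$\rho_j(\cS)$.
We write $\cS^{\mathrm g}$ for its output and $\cS^*$ for a maximizer.

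\begin{definition}[\!\cite{Das2011,Bian2017}]
Let $f$ be nondecreasing.
Its \emph{submodularity ratio} $\gamma$ is the greatest number with
\begin{equation}
 \gamma\,\rho_\Omega(\cS)\leq\sum_{j\in\Omega\setminus\cS}\rho_j(\cS)
 \label{gamma_def}
\end{equation}
for all $\cS,\Omega\subseteq\cI$.
Its \emph{curvature} $\alpha$ is the least number with
\begin{equation}
 (1-\alpha)\,\rho_j(\cS)\leq\rho_j(\cT)
 \label{alpha_def}
\end{equation}
for all $\cS\subseteq\cT\subseteq\cI$ and $j\in\cI\setminus\cT$.
For a constant $f$, we set $\gamma=1$ and $\alpha=0$.
\end{definition}
\medskip

In \cite{Bian2017,Kohara2020}, the nested sets in \eqref{alpha_def} are written as
$\cS\setminus\{j\}$ and $(\cS\setminus\{j\})\cup\Omega$ with
$j\in\cS\setminus\Omega$, which is the same condition.
Both $\gamma$ and $\alpha$ lie in $[0,1]$.
The next result explains their role; it is not used in the proof of the theorem.

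\begin{proposition}[\!\cite{Bian2017}]\label{prop:Bian}
If $f$ is nondecreasing and $f(\emptyset)=0$, then
\begin{equation*}
 f(\cS^{\mathrm g})\geq\frac{1-\e^{-\alpha\gamma}}{\alpha}\,f(\cS^*),
\end{equation*}
where the coefficient is read as $\gamma$ when $\alpha=0$.
\end{proposition}

\section{Performance analysis by a single identity}\label{sec:main}
From now on, $f$ is the reduction of the MSE,
\begin{equation}
 f(\cS):=J(\emptyset)-J(\cS),\label{f}
\end{equation}
and we use the constants
\begin{alignat*}{2}
 m&:=\lambdamin(L),\qquad & M&:=\lambdamax(L+U_{\cI}),\\
 \gammamin&:=m/M, & \alphamax&:=1-m^2/M^2.
\end{alignat*}
The following is the main theorem of \cite{Kohara2020}, stated for general
matrices.

\begin{theorem}\label{th:main}
For any $L\succ0$ and $U_1,\dots,U_p\succeq0$, the function $f$ given by
\eqref{P}, \eqref{J}, and \eqref{f} is nondecreasing, and
\begin{equation*}
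 \gamma\geq\gammamin>0,\qquad \alpha\leq\alphamax<1.
\end{equation*}
\end{theorem}
\medskip

The coefficient in Proposition~\ref{prop:Bian} equals
$\int_0^\gamma\e^{-\alpha t}\,dt$, which is increasing in $\gamma$ and
nonincreasing in $\alpha$.
Hence the theorem yields the guarantee of \cite[Corollary~1]{Kohara2020}.

\begin{corollary}
The greedy sensor placement satisfies
\begin{equation*}
 f(\cS^{\mathrm g})\geq
 \frac{1-\e^{-\alphamax\gammamin}}{\alphamax}\,f(\cS^*).
\end{equation*}
\end{corollary}
\medskip

The proof of the theorem needs one standard fact.

\begin{lemma}\label{lem:trace}
If $X\succeq0$ and $Y$ is symmetric with eigenvalues in $[a,b]$, then
$a\tr[X]\leq\tr[XY]\leq b\tr[X]$.
\end{lemma}
\medskip

Indeed, in an orthonormal eigenbasis of $Y$ we have
$\tr[XY]=\sum_i[X]_{i,i}[Y]_{i,i}$, where $[X]_{i,i}\geq0$ and
$[Y]_{i,i}\in[a,b]$.
\medskip

\paragraph*{Proof of Theorem~\ref{th:main}}
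Since $L\preceq L+U_{\cS}\preceq L+U_{\cI}$, every $L+U_{\cS}$ has its
eigenvalues in $[m,M]$, and so every $P_{\cS}$ has its eigenvalues in
$[1/M,1/m]$.

Given $\cS,\Omega\subseteq\cI$, put $U:=U_{\Omega\setminus\cS}$,
$F:=L+U_{\cS\cup\Omega}$, and $D:=P_{\cS}-F^{-1}$, so that
$\tr[D]=\rho_\Omega(\cS)$.
From $F=P_{\cS}^{-1}+U$ we get
\begin{equation}
 DF=P_{\cS}U.\label{identity}
\end{equation}
Thus $FDF=U+UP_{\cS}U\succeq0$.
As $F$ is symmetric and invertible, $D\succeq0$, and hence $f$ is nondecreasing.
Taking the trace in \eqref{identity} and applying Lemma~\ref{lem:trace} to
$\tr[DF]$, we obtain
\begin{equation}
 m\,\rho_\Omega(\cS)\leq\tr[U_{\Omega\setminus\cS}P_{\cS}]
 \leq M\rho_\Omega(\cS).\label{key}
\end{equation}

The middle term is additive over $\Omega\setminus\cS$.
Therefore, using \eqref{key} for $\Omega$ and then for each $\{j\}$,
\begin{equation*}
 m\,\rho_\Omega(\cS)\leq\sum_{j\in\Omega\setminus\cS}\tr[U_jP_{\cS}]
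 \leq M\sum_{j\in\Omega\setminus\cS}\rho_j(\cS).
\end{equation*}
This proves $\gamma\geq m/M>0$.
For $j\notin\cS\cup\cT$, \eqref{key} and Lemma~\ref{lem:trace} with $X=U_j$ give
\begin{align*}
 m^2\rho_j(\cS)&\leq m\tr[U_jP_{\cS}]\leq\tr[U_j]\\
 &\leq M\tr[U_jP_{\cT}]\leq M^2\rho_j(\cT).
\end{align*}
This proves $\alpha\leq1-m^2/M^2<1$.
\hfill$\blacksquare$

\section{Comparison with the existing results}\label{sec:comparison}

\subsection{Earlier proofs}
The proof in \cite{Kohara2020} treats the three assertions by three different
arguments.
Monotonicity is deduced from the fact that inversion reverses the order of
positive definite matrices.
In our proof, the same fact drops out of the resolvent identity \eqref{identity},
which is needed anyway.

For the submodularity ratio, \cite{Kohara2020} quotes the following result.

\begin{proposition}[\!\cite{Chamon2017,Chamon2021}]\label{prop:Chamon}
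If $\cS\subseteq\cT\subseteq\cI$ and $j\in\cI\setminus\cT$, then
$m\,\rho_j(\cT)\leq M\rho_j(\cS)$.
\end{proposition}
\medskip

Its proof rests on \cite[Lemma~3]{Chamon2021}, the closest predecessor of
\eqref{key}, which states that for $j\notin\cS$,
\begin{align*}
 \lambdamin(P_{\cS})\tr[U_jP_{\cS\cup\{j\}}]&\leq\rho_j(\cS)\\
 &\leq\lambdamax(P_{\cS})\tr[U_jP_{\cS\cup\{j\}}].
\end{align*}
That lemma is proved with the matrix inversion lemma, a perturbation of $U_j$ to
an invertible matrix $U_j+\epsilon I$, and a limit $\epsilon\to0$.
The traces at two nested sets are then compared to obtain
Proposition~\ref{prop:Chamon}.
A further result, quoted in \cite{Kohara2020} from \cite{Chamon2019}, converts
the proposition into a bound on $\gamma$; it amounts to telescoping
$\rho_\Omega(\cS)$ along a chain of intermediate sets.
Our proof has none of these steps.
In particular, no intermediate sets occur, because the covariance in \eqref{key}
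does not depend on $\Omega$.

For the curvature, \cite{Kohara2020} follows \cite{Summers2019} in comparing
$\rho_j$ with $\tr[U_j]$, and we have kept this point of comparison.
Those papers reach it by expanding the increment over the ordered eigenvalues of
two matrices and estimating the sum term by term.
This relies on Weyl's monotonicity theorem to make every term nonnegative.
Here the comparison is one more application of Lemma~\ref{lem:trace}, and the
spectra of two matrices are never matched.

The shorter route loses nothing.
For $\cS\subseteq\cT$ we have shown $P_{\cS}-P_{\cT}\succeq0$, so \eqref{key} and
Lemma~\ref{lem:trace} also give Proposition~\ref{prop:Chamon}:
\begin{equation*}
 m\,\rho_j(\cT)\leq\tr[U_jP_{\cT}]\leq\tr[U_jP_{\cS}]\leq M\rho_j(\cS).
\end{equation*}

\subsection{Choice of coordinates}\label{sec:coordinates}
In \cite{Kohara2020}, the objective function is introduced as the MSE of the
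trajectory and is then identified with \eqref{J}, for which the theorem is proved.
Strictly speaking, \eqref{J} is the MSE of $\bar z$, and that of the trajectory is
\begin{align*}
 J_x(\cS)&:=\tr[\Phi P_{\cS}\Phi^\top]\\
 &\phantom{:}=\tr\left[\left(\Phi^{-\top}(L+U_{\cS})\Phi^{-1}\right)^{-1}\right].
\end{align*}
Theorem~\ref{th:main} covers $J_x$ too, with $L$ and $U_i$ replaced by
$\Phi^{-\top}L\Phi^{-1}$ and $\Phi^{-\top}U_i\Phi^{-1}$, also in the definitions
of $m$ and $M$.

This replacement cannot be omitted.
Take $n=3$, $p=\ell=2$, $X_0=W=I_3$, $V=I_2$, $c_1^\top=[1\;1\;0]$, and
$c_2^\top=[1\;2\;0]$, and let $[A]_{3,1}=t$ be the only nonzero entry of $A$.
Since $CA=0$, the matrices $L=I_6$ and $U_i=I_2\otimes c_ic_i^\top$ do not depend
on $t$, and
\begin{equation*}
 J_x(\cS)=J(\cS)+t^2[P_{\cS}]_{1,1}.
\end{equation*}
For $\cS=\emptyset,\{2\},\{1\},\{1,2\}$, the entry $[P_{\cS}]_{1,1}$ equals
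$1$, $5/6$, $2/3$, $2/3$, respectively.
Thus sensor~2 reduces $J_x$ by at least $t^2/6$ on its own, but by an amount
independent of $t$ after sensor~1.
The curvature of $J_x(\emptyset)-J_x(\cS)$ therefore tends to $1$ as $t\to\infty$,
while the untransformed $\alphamax<1$ stays fixed.
So the theorem of \cite{Kohara2020} has to be read with \eqref{J}, as we have done.

\section{Conclusion}\label{sec:conclusion}
We have given a short proof of the theorem of Kohara \textit{et al.}\ on the MSE
in sensor placement, with the same constants and for information matrices of any
rank.
Monotonicity and the bounds on the submodularity ratio and the curvature all
follow from the identity \eqref{identity} and an elementary trace inequality.

\end{document}
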